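# Pseudo-Convex Polynomial MINLP Problems: Short Certificates and a Fixed-Parameter Outer Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of polynomial inequalities with integer coefficients in $p$ integer and $n$ continuous variables over a rational polyhedron $P$. Each polynomial is pseudo-convex, or merely quasi-convex, on $P$. No bounds on the variables and no constraint qualification are assumed. The number of inequalities, the degree (in unary) and $n$ are part of the input. Although every solution may have exponentially many digits, we prove that the system is solvable if and only if some mixed-integer point of singly exponential norm satisfies a subsystem determined by the smallest face of $P$ containing it. We then construct an outer approximation algorithm with scaled gradient cuts, whose running time is $(p+1)^{O(p)}$ times a polynomial in the input size and $\log(1/\varepsilon)$. It either proves infeasibility or returns, in compressed form, a mixed-integer point of $P$ that violates the inequalities by at most $\varepsilon$. If all variables are integer, the answer is exact, and the feasibility problem, with quasi-convexity promised, is in NP.

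**Keywords.** Fixed-parameter tractability; Mixed-integer nonlinear programming; Outer approximation; Pseudo-convexity; Quasi-convex polynomial.

## 1. Introduction

A mixed-integer nonlinear programming problem (MINLP) with polynomial data has the form

$$
(\mathrm P)\quad\begin{cases}\min\ f(z)\\ \text{s.t. } g_i(z)\le 0,\ i=1,\dots,m,\\ \qquad z=(x,y)\in P,\ x\in\mathbb R^n,\ y\in\mathbb Z^p,\end{cases}
$$

where $P$ is a rational polyhedron and $f,g_i$ are polynomials of degree at most $d$ with integer coefficients. For linear data, feasibility is in NP [20], and by Lenstra's theorem [16] the problem can be solved in polynomial time when $p$ is fixed. For arbitrary polynomials it is undecidable.

Outer approximation (OA), due to Duran and Grossmann [8] and Fletcher and Leyffer [9], solves convex MINLPs by replacing the nonlinear functions with linear cuts. Westerlund and Pörn [24] used gradient cuts with an adjustable scale for pseudo-convex functions. Wei, Chen and Yao [23] proposed an OA method for pseudo-convex constraints in which the scale is obtained by maximizing a linear function. They assume bounded continuous variables, finitely many integer assignments and calm subproblems, and they bound the number of iterations by the number of assignments. Their work raises the question of whether pseudo-convex problems share the two complexity properties of the linear case.

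The closest earlier results are the following.

- For convex polynomials of fixed degree, bounds on integer solutions and membership in NP go back to Tarasov and Khachiyan [22].
- For polynomials that are quasi-convex on the whole space, Bank and Mandel [4] and Bank et al. [3] studied recession directions and solution bounds. Heinz [12] and Hildebrand and Köppe [14] gave pure integer algorithms, whose running times contain a factor $d^{O(p)}$ on unbounded regions.
- Khachiyan and Porkolab [15] treat all convex semialgebraic sets exactly, in polynomial time if the total number of variables is fixed.
- Oracle methods [5, 19] allow many continuous variables but need a bounding box.
- Under linear constraints, Del Pia [7] minimizes a convex quadratic exactly in time fixed-parameter in $p$. For $p=0$, Slot, Steurer and Wiedmer [21] minimize a convex polynomial approximately in polynomial time.

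In this paper we assume only that the polynomials are quasi-convex **on $P$**. This covers polynomials that are pseudo-convex on $P$. It also covers constraints such as $z_1z_2z_3\ge1$, or $\det(\sum_i z_iA_i)\ge1$ with $A_i\succeq0$, on the nonnegative orthant. With $n$, $m$ and the unary degree $d$ in the input, we prove the following.

1. Pure integer feasibility is in NP, with quasi-convexity as a promise (Corollary 4.1).
2. Mixed-integer feasibility can be decided, up to a tolerance $\varepsilon$ in the nonlinear constraints, in time $(p+1)^{O(p)}$ times a polynomial in the input size and $\log(1/\varepsilon)$. For $n=0$ the decision is exact (Theorem 4.2).
3. If the optimal value is finite, the same holds for optimization, with tolerance $\varepsilon$ also in the objective and with the number of digits of the integer part of that value added to the input size (Corollary 4.2).

These statements do not follow by putting a box around the variables, because all solutions may have exponentially many digits (Example 5.2). The classical remedy [3, 4, 22] is to delete constraints that can be satisfied by moving along recession directions. For functions that are pseudo-convex only on $P$, this can turn an infeasible mixed-integer problem into a feasible one (Example 5.3). We therefore let the deleted constraints depend on the face of $P$, and we construct cuts that are valid on all faces at once.

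Section 2 fixes conventions and quotes the standard results that we use. Section 3 bounds recession cones and compact solution sets. Section 4 contains the reformulation and the algorithm. Examples are given in Section 5, and Section 6 concludes.

## 2. Preliminaries

Put $N=n+p$ and $\mathbb M=\mathbb R^n\times\mathbb Z^p$. We write $\operatorname{aff}$, $\operatorname{ri}$ and $\operatorname{rec}$ for affine hull, relative interior and recession cone. Norms are Euclidean unless indicated, $B(z,\rho)$ is a closed ball, and $\partial_vg=\nabla g^Tv$.

A function $g$ is *quasi-convex* on a convex set $Q$ if $g((1-t)z+tw)\le\max\{g(z),g(w)\}$ for $z,w\in Q$ and $t\in[0,1]$. A differentiable $g$ is *pseudo-convex* on $Q$ if $\nabla g(z)^T(w-z)\ge0$ implies $g(w)\ge g(z)$ for $z,w\in Q$. Pseudo-convexity implies quasi-convexity [18]. For differentiable $g$, quasi-convexity gives

$$
g(w)\le g(z)\ \Longrightarrow\ \nabla g(z)^T(w-z)\le0\qquad(z,w\in Q).\tag{2.1}
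$$

Fix $d\ge2$ and $L\ge1$. The symbol $\Gamma$ denotes an integer $2^{(NdL)^c}$, where $c$ is an absolute constant that may change between occurrences. We use the word *short* as follows.

- A rational number is short if its numerator and denominator are bounded by $\Gamma$.
- A vector or matrix is short if its entries are.
- A polyhedron, cone or subspace is short if it is defined by short inequalities, of which there may be any finite number.
- A polynomial of degree at most $d$ is short if its coefficients are short and have a short common denominator.

Such a polynomial has at most $2^{N+d}$ monomials, so it remains short under short affine substitutions. Operations that preserve shortness will be nested only a bounded number of times, except in Proposition 3.1, where a separate argument is given.

The following facts are consequences of Cramer's rule; see [20, Chapters 10 and 17].

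**Lemma 2.1.**

(i) *A polyhedron is short if and only if it is generated by finitely many short points and short integer directions. Faces, recession cones, affine hulls, spans and short linear images of short polyhedra are short.*

(ii) *A nonempty short polyhedron $Q$ has a short point $c$ with $B(c,1/\Gamma)\cap\operatorname{aff}Q\subseteq Q$.*

(iii) *Let $M$ be short, let $h$ be a real vector, and let $Q=\{z:Mz\le h\}\neq\emptyset$. Then $\operatorname{dist}(z,Q)\le\Gamma\|(Mz-h)_+\|_\infty$ for all $z$ (Hoffman's bound).*

(iv) *If the set $Q$ in (iii) meets $\mathbb M$, then it has a point of $\mathbb M$ of norm at most $\Gamma(1+\|h\|_\infty)$.*

For (iv), write a point of $Q\cap\mathbb M$ as a point of $Q$ of norm at most $\Gamma\|h\|_\infty$ plus a nonnegative combination of at most $N$ short integer recession directions. Then replace the coefficients by their fractional parts.

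The next lemma consists of Markov's inequality and a consequence of Lagrange interpolation on a grid.

**Lemma 2.2.**

(i) *If $\psi$ is a univariate polynomial of degree at most $d$, then $|\psi'(0)|\le d^2(\max_{[0,T]}\psi-\min_{[0,T]}\psi)/T$.*

(ii) *If a polynomial of degree at most $d$ in at most $N$ variables is bounded in absolute value by $\Gamma$ on a ball with short center and radius $1/\Gamma$, then its coefficients are bounded by $\Gamma$.*

We also use two algorithms. A *separation oracle* for a set either confirms that a rational query point lies in the set or returns a valid inequality that the point violates.

**Lemma 2.3** ([11, Sections 6.4 and 6.5]). *Let $D$ be a polyhedron defined by unknown inequalities of encoding length at most a given $\varphi$, and presented by a separation oracle. In deterministic oracle-polynomial time one can find a point of $D$ or conclude that $D=\emptyset$. If $D$ is a nonempty polytope, one can also find affinely independent vertices spanning $\operatorname{aff}D$.*

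**Lemma 2.4** ([5, Theorem 5.7 and Remark 5.11], [13, Theorem 9]; see also [2, Section 3]). *Let $D\subseteq[-R,R]^p$ be closed and convex, with a separation oracle for integer query points whose answers have encoding length at most $\varphi$. A deterministic algorithm finds a point of $D\cap\mathbb Z^p$, or concludes that there is none, with $(p+1)^{O(p)}(\varphi+\log R)^{O(1)}$ bit operations and queries.*

## 3. Solution Bounds for Quasi-Convex Polynomial Inequalities

In this section there are no integrality conditions. We show that a system without a common recession direction has all its solutions in a ball of radius $\Gamma$. We begin with the recession directions of one polynomial; for polynomials quasi-convex on the whole space, compare [4].

**Lemma 3.1.** *Let the polynomial $g$ be quasi-convex on a nonempty polyhedron $Q$, and put*
$$C(g,Q)=\{v\in\operatorname{rec}Q:\ \partial_vg\le0\text{ on }Q\}.$$

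(i) *A vector $v\in\operatorname{rec}Q$ belongs to the closed convex cone $C(g,Q)$ if and only if $g(a+tv)$ is bounded above on $t\ge0$ for some $a\in Q$. Hence $C(g,Q')=C(g,Q)\cap\operatorname{rec}Q'$ for every nonempty polyhedron $Q'\subseteq Q$.*

(ii) *If $v\in C(g,Q)$, then either $\partial_vg=0$ on $\operatorname{aff}Q$, or $g(a+tv)\to-\infty$ as $t\to\infty$ for every $a\in\operatorname{ri}Q$.*

In the first case of (ii) we say that $g$ is *constant along $v$ on $Q$*.

*Proof.* (i) Necessity is clear. Suppose that $g(a+tv)$ is bounded above, and let $a'\in Q$. Some sublevel set of $g$ in $Q$ contains this ray and $a'$. It is closed and convex, so it contains $a'+tv$ for $t\ge0$. Thus the polynomial $g(a'+tv)$ is constant or tends to $-\infty$. In either case (2.1) gives $\partial_vg(a')\le0$.

(ii) Suppose that $\partial_vg$ is a nonzero polynomial on $\operatorname{aff}Q$. There is a small $h$ with $a\pm h\in Q$ and $\partial_vg(a\pm h)\ne0$. Both polynomials $g(a\pm h+tv)$ are nonincreasing and nonconstant, so they tend to $-\infty$. Their maximum bounds $g(a+tv)$ from above. □

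The following lemma treats homogeneous polynomials. Part (ii) is related to the description of odd-degree quasi-convex polynomials in [1].

**Lemma 3.2.** *Let $K$ be a polyhedral cone with span $V$. Let $F$ be a form of degree $k$, $1\le k\le d$, that is nonzero on $V$ and quasi-convex on $K$. Put*
$$W=\{w\in V:\partial_wF=0\text{ on }V\},\qquad K^-=\{v\in K:F(v)\le0\}.$$

(i) *If $F\ge0$ on $K$, then $K^-=K\cap W$. If moreover $K$ and $F$ are short, then $\operatorname{dist}(v,K^-)\le\Gamma F(v)^{1/k}$ for $v\in K$.*

(ii) *Otherwise $K^-$ is the closure of $\{v\in K:F(v)<0\}$. In this case either $K^-=K$, or $W$ is a hyperplane of $V$ and $K^-$ is the part of $K$ on one side of $W$.*

*Proof.* Lemma 3.1(i) with $a=0$ gives $K^-=C(F,K)$.

(i) Since $F$ is bounded below on $K$, Lemma 3.1(ii) gives $K^-\subseteq W$. Also $F$ vanishes on $W$, so $K^-=K\cap W$.

For the estimate, homogeneity allows us to assume $F(v)=1$. Let $a$ range over the relative ball in $K$ given by Lemma 2.1(ii). For $t\in[0,1]$,
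$$0\le F(a+tv)\le2^k\max\{F(a),F(tv)\}\le\Gamma .$$
By Lemma 2.2, the coefficients of $\partial_vF$ in a short basis of $V$ are bounded by $\Gamma$. These coefficients are short linear functions of $v$ whose common kernel in $V$ is $W$. Lemma 2.1(iii) now gives $\operatorname{dist}(v,K\cap W)\le\Gamma$.

(ii) Take $u\in K$ with $F(u)<0$. For $v\in K^-$ and $t>0$ we have $F(tu+v)\le F(tu)<0$. This proves the first assertion.

If $K^-\ne K$, then $F$ takes both signs on $\operatorname{ri}K$. A zero $w\in\operatorname{ri}K$ of $F$ satisfies $F(w+tw)=0$, so $w\in W$ by Lemma 3.1(ii). Hence $(\operatorname{ri}K)\setminus W$ is disconnected, and $W$ has codimension one in $V$. Thus $F=c\,\ell^k$ on $V$ for a linear form $\ell$ with kernel $W$. Since $F$ changes sign, $k$ is odd. □

We now attach a chain of cones to a short polynomial $g$ that is quasi-convex on a nonempty short polyhedron $Q$. After a short parametrization of $\operatorname{aff}Q$ and clearing denominators, we may assume that $0\in\operatorname{int}Q$, that $Q=\{z:Az\le b\}$, and that $A,b,g$ have short integer coefficients. We still write $N$ for the dimension.

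Put $K_1=\operatorname{rec}Q$. Given $K_j$, let $V_j=\operatorname{span}K_j$. If $g$ is constant on $V_j$, stop. Otherwise let $k_j$ be the degree of $g|_{V_j}$ and let $F_j$ be the homogeneous part of $g$ of degree $k_j$. On $K_j$ it is the limit of $t^{-k_j}g(t\,\cdot)$ as $t\to\infty$, so it is quasi-convex there. Let $W_j$ be its subspace from Lemma 3.2. If $F_j$ takes a negative value on $K_j$, stop. Otherwise continue with
$$K_{j+1}=K_j^-=K_j\cap W_j.$$

The dimensions of the $V_j$ decrease strictly. Denote the last cone by $K_{s+1}$. By induction all the $V_j$ are rational, and

$$
K_j=V_j\cap\operatorname{rec}Q,\qquad k_1>\dots>k_s\ge1,\qquad s\le N.\tag{3.1}
$$

Repeated use of Cramer's rule would bound the encoding length of $V_j$ only exponentially in $j$. The following proposition avoids this loss by using lattice determinants.

**Proposition 3.1.** *All the cones $K_j$ are short, and $C(g,Q)$ is a short polyhedral cone. If $C(g,Q)=\{0\}$, then $K_{s+1}=\{0\}$.*

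*Proof.* For a rational subspace $U$, let $\Delta(U)$ be the determinant of the lattice $U\cap\mathbb Z^N$. Let $H\ge1$ be a short bound for the sum of the absolute coefficients of $g$, and of each row of $A$.

Let $U'\subsetneq U$ be rational subspaces, and let $\Phi$ be a row of $A$, viewed as a linear form, or a homogeneous part of $g$ of degree $k\geq1$. Suppose that $\Phi|_U$ is invariant under translation by $U'$ and has no zero in $U\setminus U'$. We claim that

$$
\Delta(U')\le(H\sqrt N)^{r}\Delta(U),\qquad r=\dim U-\dim U'.\tag{3.2}
$$

Indeed, the orthogonal projection of $U\cap\mathbb Z^N$ along $U'$ is a lattice of rank $r$ and determinant $\Delta(U)/\Delta(U')$. At a nonzero vector $u$ of this lattice, $\Phi$ takes a nonzero integer value. Hence $1\le H\|u\|^{\deg\Phi}$, and so $\|u\|\ge1/H$. Minkowski's first theorem [6] gives $1/H\le\sqrt r\,(\Delta(U)/\Delta(U'))^{1/r}$, which proves (3.2).

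In particular, (3.2) applies whenever a subspace is intersected with the kernel of a row of $A$. Such steps lead from $\mathbb R^N$ to $V_1$. They also lead from $V_j$ to the subspace $U_j\subseteq V_j$ cut out by the rows that vanish on $K_{j+1}$.

It remains to pass from $U_j$ to $V_{j+1}\subseteq U_j$. The form $F_j|_{U_j}$ is invariant under $V_{j+1}\subseteq W_j$. Let $u\in U_j$ satisfy $F_j(u)=0$, and take $w\in\operatorname{ri}K_{j+1}$. Every row of $A$ either vanishes on $U_j$ or is negative at $w$. Thus $u+tw\in K_j$ for large $t$. Since $F_j(u+tw)=0$, we get $u+tw\in K_{j+1}$ and hence $u\in V_{j+1}$. So (3.2) applies with $\Phi=F_j$, unless $U_j=V_{j+1}$.

Multiplying these inequalities gives $\Delta(V_j)\le(H\sqrt N)^N$ for every $j$. By Minkowski's second theorem, $V_j$ has a basis of integer vectors whose norms have product at most $N^{N/2}\Delta(V_j)$. Each norm is at least $1$, so $V_j$ is short. By (3.1), so is $K_j$.

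If $v\in C(g,Q)\cap K_j$, then $g(tv)$ is bounded above, so $F_j(v)\le0$. By induction $C(g,Q)\subseteq K_{s+1}$. If $g$ is constant on $V_{s+1}$, equality holds. Otherwise
$$\emptyset\ne\{v\in K_{s+1}:F_{s+1}(v)<0\}\subseteq C(g,Q)\subseteq K_{s+1}^-.$$
In this case Lemma 3.2(ii) shows that $C(g,Q)=K_{s+1}^-\ne\{0\}$. This cone is short because $K_{s+1}$ and $W_{s+1}$ are. □

The next proposition is the main estimate. On the segment from the origin to a very distant point, there is a place where one of the forms $F_j$ dominates all other terms of $g$.

**Proposition 3.2.** *If $C(g,Q)=\{0\}$, then $\|z\|\le\Gamma$ for every $z\in Q$ with $g(z)\le0$.*

*Proof.* The sublevel sets of $g$ in $Q$ contain no ray, so they are compact and $g$ is bounded below on $Q$. We have $V_{s+1}=\{0\}$. Build a basis of $V_s$, then extend it to $V_{s-1},\dots,V_1$, using short generators of $K_j$ for $V_j$. Complete it to a short basis of $\mathbb R^N$.

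We work in these coordinates, in which all data remain short. Write $z=(z_0,z_1,\dots,z_s)$ in blocks, so that
$$V_j=\{z:z_0=\dots=z_{j-1}=0\}$$
and the coordinate vectors of block $j\ge1$ lie in $K_j$. On $V_j$ the form $F_j$ depends only on $z_j$, and we write it as $F_j(z_j)$.

Fix a short $H\ge2$ that bounds the sum of the absolute coefficients of $g$ and satisfies, for $1\le j\le s$,

$$
\|w_0\|\le H,\qquad \operatorname{dist}(w,K_j)\le H\Big(1+\max_{0\le i<j}\|w_i\|\Big)\qquad(w\in Q),\tag{3.3}
$$

$$
F_j(v_j)\ge\|v_j\|^{k_j}/H\qquad(v\in K_j).\tag{3.4}
$$

Here (3.3) follows from Lemma 2.1(i), (iii) and (3.1). Inequality (3.4) follows from Lemma 3.2(i), since $\operatorname{dist}(v,K_{j+1})\ge\|v_j\|$. Put $\eta=(d\,4^{d+1}H^3)^{-1}$.

*Step 1.* Give weight $0$ to the variables of block $0$ and weight $1/k_j$ to those of block $j$. We show that every monomial of $g$ has weight at most $1$.

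Let $z_0$ be small and let all other coordinates of $z$ be positive. For $\lambda\ge1$ put $z(\lambda)=(z_0,\lambda^{1/k_1}z_1,\dots,\lambda^{1/k_s}z_s)$. This point is a convex combination of $0$, the point $((N+1)z_0,0,\dots,0)\in Q$, and the vectors obtained by multiplying each remaining coordinate component of $z(\lambda)$ by $N+1$. Such a vector from block $j$ lies in $K_j\subseteq Q$, and $g$ has degree $k_j$ on $V_j$. So $g$ is $O(\lambda)$ at all these points.

Quasi-convexity and boundedness from below give $|g(z(\lambda))|=O(\lambda)$. Hence each component of $g$ of weight greater than $1$ vanishes at $z$. Since $z$ ranges over an open set, these components are zero.

*Step 2.* Suppose that $w\in Q$, $j\ge1$ and $\lambda\ge\eta^{-d}$ satisfy

$$
\|w_0\|\le\eta,\qquad\|w_j\|=\lambda^{1/k_j},\qquad\|w_i\|\le\eta\lambda^{1/k_i}\quad(i\ne0,j).\tag{3.5}
$$

We show that $g(w)>H$. By Step 1, a monomial involving a block other than $j$ has absolute value at most $\eta\lambda$ at $w$. The same holds for a monomial in block $j$ of degree less than $k_j$, because $\lambda^{1/k_j}\ge1/\eta$. Therefore $g(w)\ge F_j(w_j)-H\eta\lambda$.

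Since $k_i>k_j$ for $1\le i<j$, (3.3) gives $\operatorname{dist}(w,K_j)\le2H\eta\|w_j\|$. Put $u=w_j/\|w_j\|$. There is then $v\in K_j$ with $\|v_j-u\|\le2H\eta\le1/2$, and (3.4) gives $F_j(v_j)\ge2^{-d}/H$. On the ball of radius $2$, the form $F_j$ has Lipschitz constant at most $d2^{d-1}H$. Consequently
$$g(w)\ge\lambda\big(2^{-d}/H-d2^dH^2\eta-H\eta\big)\ge\lambda2^{-d-1}/H>H.$$

*Step 3.* Let $z\in Q$ satisfy $g(z)\le0$. By (3.3) we may assume that some block $z_i$ with $i\ge1$ is nonzero. For $\tau\in[2,2+dN^2]$ put $w=\eta^\tau z$. Then $w\in Q$, $\|w_0\|\le\eta$, and $g(w)\le\max\{g(0),0\}\le H$.

For the nonzero blocks $i\ge1$, the numbers $\log_{1/\eta}\|w_i\|^{k_i}$ are affine functions of $\tau$ with distinct integer slopes $-k_i$. Two of them differ by less than $d$ only on an interval of length at most $2d$. These intervals have total length less than $dN^2$, so we can choose $\tau$ outside all of them.

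Let $j$ maximize $\|w_j\|^{k_j}$, and call the maximum $\lambda$. Then $\|w_i\|^{k_i}\le\eta^d\lambda$ for $i\ne0,j$, so (3.5) holds. Step 2 forces $\lambda<\eta^{-d}$. Thus $\|z_i\|\le\eta^{-(d+2+dN^2)}\le\Gamma$ for all $i\ge1$. The changes of coordinates were short, so the assertion follows. □

We now pass to any number of inequalities.

**Theorem 3.1.** *Let $g_i$, $i\in J$, be finitely many short polynomials that are quasi-convex on a nonempty short polyhedron $Q$. If $\operatorname{rec}Q\cap\bigcap_{i\in J}C(g_i,Q)=\{0\}$, then every $z\in Q$ with $g_i(z)\le0$ for all $i\in J$ satisfies $\|z\|\le\Gamma$.*

*Proof.* By Proposition 3.1, each cone in the intersection is defined by short inequalities $a^Tv\le0$. Apply Lemma 2.1(iii) to all of them together. This gives a short integer $H$ such that each $z\ne0$ satisfies $\|z\|_\infty\le Ha^Tz$ for one of these vectors $a$.

A nonzero solution $z$ therefore lies in a short polyhedron
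$$Q_a=\{u\in Q:\|u\|_\infty\le Ha^Tu\}.$$
Every nonzero $v\in\operatorname{rec}Q_a$ has $a^Tv>0$. If $a$ comes from $\operatorname{rec}Q$, then $Q_a$ is a short polytope. If $a$ comes from $C(g_i,Q)$, then $C(g_i,Q_a)=\{0\}$ by Lemma 3.1(i), and Proposition 3.2 applies to $g_i$ and $Q_a$. □

## 4. Pseudo-Convex Polynomial MINLP and the Outer Approximation Algorithm

In this section we study the system

$$
z\in P\cap\mathbb M,\qquad g_i(z)\le0,\quad i=1,\dots,m,\tag{4.1}
$$

where $P=\{z:a_l^Tz\le b_l\text{ for all }l\}$. We make the following assumptions throughout.

**A1** *Each $g_i$ is a polynomial of degree at most $d$ that is quasi-convex on $P$.*

**A2** *The entries of $a_l,b_l$ and the coefficients of $g_i$ are integers of absolute value at most $2^L$.*

The input size $S$ is $N+m+d+L$ plus the length of the description of the data. The polynomials may be given by their nonzero monomials, or by any procedure that evaluates them exactly at a rational point in time polynomial in $S$ and the length of the point. Restrictions to lines, and hence gradients, are obtained by interpolation. Assumption **A1** is a promise, since testing it is NP-hard [1].

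For $z\in P$, let $G(z)$ be the face of $P$ with $z\in\operatorname{ri}G(z)$.

### 4.1. Essential constraints

For a nonempty face $G$ and $J\subseteq\{1,\dots,m\}$, put
$$C_J(G)=\operatorname{rec}G\cap\bigcap_{i\in J}C(g_i,G).$$
This cone is short by Proposition 3.1. Call $J$ *rigid on $G$* if each $g_i$, $i\in J$, is constant on $G$ along each direction of $C_J(G)$.

The empty set is rigid, and a union of rigid sets is rigid. Hence there is a largest rigid set $I(G)$, whose members we call the *essential constraints* of $G$. A set that is rigid on $G$ is rigid on every nonempty face of $G$, by Lemma 3.1(i). Therefore

$$
G'\subseteq G\ \Longrightarrow\ I(G)\subseteq I(G').\tag{4.2}
$$

The following proposition computes $I(G)$ by applying the elimination idea of [3, 4, 22] within one face.

**Proposition 4.1.** *There are $q\le\min\{m,N\}$, sets $\{1,\dots,m\}=J_0\supsetneq\dots\supsetneq J_q=I(G)$ and short integer vectors $v_t\in C_{J_{t-1}}(G)$, $1\le t\le q$, such that*
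$$J_t=\{i\in J_{t-1}:g_i\text{ is constant along }v_t\text{ on }G\}.$$
*Given a rational $\bar z\in\operatorname{ri}G$, they can be computed in time polynomial in $S$ and the length of $\bar z$.*

*Proof.* Choose a short integer $v_t\in\operatorname{ri}C_{J_{t-1}}(G)$ and define $J_t$ by the formula. Stop at the first $q$ with $J_{q+1}=J_q$. If $I(G)\subseteq J_{t-1}$, then $v_t\in C_{I(G)}(G)$, so $I(G)\subseteq J_t$. Thus $I(G)\subseteq J_q$.

For $u\in C_{J_q}(G)$ and small $\theta>0$, the vector $u'=v_{q+1}-\theta u$ lies in the same cone. For $i\in J_q$ we have $\theta\partial_ug_i+\partial_{u'}g_i=0$ on $G$, and both terms are nonpositive. So $J_q$ is rigid, and $J_q=I(G)$.

Clearly $q\le m$. A polynomial $g_i$ with $i\in J_{t-1}\setminus J_t$ is constant along $v_1,\dots,v_{t-1}$ but not along $v_t$. Hence $v_1,\dots,v_q$ are linearly independent, and $q\le N$.

For the computation we construct a separation oracle for $C_J(G)$. Given $v$, first check the linear conditions for $v\in\operatorname{rec}G$. Then compute the univariate polynomials $g_i(\bar z+\tau v)$, $i\in J$. If all are bounded above on $\tau\ge0$, then $v\in C_J(G)$. Otherwise Cauchy's root bound gives an index $i$ and an integer $\tau\geq0$ of polynomial length with $\partial_vg_i(\bar z+\tau v)>0$. The inequality $\nabla g_i(\bar z+\tau v)^Tu\le0$ then separates $v$ from $C_J(G)$.

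Apply Lemma 2.3 to the short polytope $C_J(G)\cap[-1,1]^N$. A short positive multiple of the barycenter of the resulting vertices is an integer vector in $\operatorname{ri}C_J(G)$. Finally, by Lemma 3.1(ii), $g_i$ is constant along $v_t$ on $G$ exactly when $g_i(\bar z+\tau v_t)$ is constant in $\tau$. □

The next proposition shows that all other constraints can be satisfied by an explicit integer translation.

**Proposition 4.2.** *There is $e_0=(NdL)^{O(1)}$ with the following property. Let $\bar z\in G$, and let $e\ge e_0$ be an integer with $\|\bar z\|\le2^e$ and $B(\bar z,2^{-e})\cap\operatorname{aff}G\subseteq G$. Then*

$$
z=\bar z+\sum_{t=1}^q2^{e_t}v_t,\qquad e_t=8d(9d)^{q-t}e,\tag{4.3}
$$

*lies in $G$ and has norm at most $2^{(9d)^qe}$. Moreover, $g_i(z)=g_i(\bar z)$ for $i\in I(G)$, and $g_i(z)\le-2^e$ for $i\notin I(G)$.*

*Proof.* Let $v=v_t$ and $g=g_i$ with $i\in J_{t-1}\setminus J_t$. In a short parametrization of $\operatorname{aff}G$, the polynomial $\partial_vg$ is short and nonzero. It is therefore nonzero at some point with coordinates in $\{0,\dots,d\}$. This gives $w\in\operatorname{aff}G$ with $\|w\|\le\Gamma$ and $|\partial_vg(w)|\ge1/\Gamma$. Choose $e_0$ so that $2^{e_0}$ exceeds this $\Gamma$, as well as $\|v\|$, $4(d+1)^2$ and the sum of the absolute coefficients of $g$.

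Suppose that $X\ge2^{e_0}$, $u\in G$, $\|u\|\le X$ and $B(u,1/X)\cap\operatorname{aff}G\subseteq G$. We claim that

$$
g(u+X^{8d}v)\le-X.\tag{4.4}
$$

Put $\psi(\tau)=-\partial_vg(u+\tau(w-u))$ and $\tau_j=j/(2(d+1)X^2)$ for $1\le j\le d+1$. The points $u\pm\tau_j(w-u)$ lie in $G$, so $\psi(\pm\tau_j)\ge0$. Let
$$\kappa=\max_j\min\{\psi(\tau_j),\psi(-\tau_j)\}.$$
For each $j$, choose a sign for which $\psi(\pm\tau_j)\le\kappa$. The $d+1$ chosen nodes lie in $[-1,1]$ and are at least $2X^{-3}$ apart. Lagrange interpolation gives
$$1/X\le|\psi(1)|\le(d+1)\kappa X^{3d},$$
so $\kappa\ge X^{-3d-2}$.

Thus $u$ is the midpoint of two points $u_\pm\in G$, of norm at most $2X$, with $\partial_vg(u_\pm)\le-X^{-3d-2}$. The function $g(u_\pm+Tv)$ is nonincreasing in $T\ge0$, so Lemma 2.2(i) yields
$$g(u_\pm+Tv)\le g(u_\pm)-TX^{-3d-2}/d^2\le X^{2d+1}-TX^{-3d-3}.$$
For $T=X^{8d}$ the right side is at most $-X$. Quasi-convexity now gives (4.4).

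The point $u+X^{8d}v$ satisfies the hypotheses of the claim with $X^{9d}$ in place of $X$, because $v\in\operatorname{rec}G$. Start from $u=\bar z$ and $X=2^e$, and apply the claim for $t=q,q-1,\dots,1$. The step along $v_t$ makes $g_i\le-2^e$ for $i\in J_{t-1}\setminus J_t$ and leaves $g_i$ unchanged for $i\in J_t$. The final point is (4.3). □

We call the list $(\bar z,v_1,\dots,v_q,e_1,\dots,e_q)$, with the exponents in binary, the *compressed form* of $z$. For rational $\bar z\in\operatorname{ri}G$, a suitable $e$ of polynomial size is obtained from $\|\bar z\|$ and the nonzero slacks $b_l-a_l^T\bar z$. So the compressed form can be computed in polynomial time.

### 4.2. Reformulation in a bounded region

The following theorem replaces (4.1) by an exactly equivalent condition in a region of singly exponential size. The bound does not depend on the number of constraints.

**Theorem 4.1.** *Under **A1** and **A2**, there is an integer $R=2^{(NdL)^{O(1)}}$ such that (4.1) has a solution if and only if there is a point $z^\circ$ with*

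$$
z^\circ\in P\cap\mathbb M,\qquad\|z^\circ\|\le R,\qquad g_i(z^\circ)\le0\quad(i\in I(G(z^\circ))).\tag{4.5}
$$

*Given a solution $z^*$, one can choose $z^\circ$ so that $G(z^\circ)=G(z^*)$ and $g_i(z^\circ)=g_i(z^*)$ for $i\in I(G(z^*))$.*

*Proof.* Sufficiency follows from Proposition 4.2. For necessity, let $z^*$ be a solution, and put $G=G(z^*)$ and $I=I(G)$. Let $\pi$ be the orthogonal projection with kernel $\operatorname{span}C_I(G)$. Its matrix is short.

By rigidity, $g_i(\pi z)=g_i(z)$ for $z\in\operatorname{aff}G$ and $i\in I$. Hence these polynomials are quasi-convex on the short polyhedron $\pi G$. Every recession direction of $\pi G$ has the form $\pi v$ with $v\in\operatorname{rec}G$. If $\pi v\in C(g_i,\pi G)$ for all $i\in I$, then each $g_i(z^*+tv)$, $i\in I$, is bounded above. This gives $v\in C_I(G)$ and $\pi v=0$. Theorem 3.1 therefore applies to $\pi G$ and yields $\|\pi z^*\|\le\Gamma$.

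Consider the linear system
$$
\begin{cases}\pi u=\pi z^*,\\ a_l^Tu=b_l&\text{if }a_l^Tz^*=b_l,\\ a_l^Tu\le\max\{a_l^Tz^*,\,b_l-1\}&\text{if }a_l^Tz^*<b_l.\end{cases}
$$
Its matrix is short, its right side is bounded by $\Gamma$, and $z^*\in\mathbb M$ solves it. By Lemma 2.1(iv) it has a solution $z^\circ\in\mathbb M$ of norm at most $\Gamma$. This point has the same tight inequalities as $z^*$, so $G(z^\circ)=G$. Since $\pi z^\circ=\pi z^*$, the values of $g_i$, $i\in I$, agree. □

**Corollary 4.1.** *For $n=0$, solvability of (4.1) under the promises **A1** and **A2** is in NP. A solvable system then has a solution with at most $(9d)^{\min\{m,p\}}(pdL)^{O(1)}$ binary digits.*

*Proof.* The integer point $z^\circ$ has polynomial length, and (4.5) can be checked in polynomial time by Proposition 4.1. The bound follows from Proposition 4.2. □

### 4.3. Scaled cuts

We must search for a point of type (4.5) without enumerating the faces of $P$. Fix $\varepsilon\in(0,1)$, which we may take to be a power of $1/2$. Put $\mathbb B=[-R,R]^N$, and fix a short integer $\Omega\ge1$ with
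$$|\nabla g_i(u)^T(w-z)|\le\Omega\qquad(u,w,z\in\mathbb B,\ 1\le i\le m).$$

For $\delta>0$, let $Z$ be the set of $z\in P\cap\mathbb M\cap\mathbb B$ such that

- each slack $b_l-a_l^Tz$ is either $0$ or at least $\delta$, and
- $g_i(z)\le\varepsilon/2$ for all $i\in I(G(z))$.

The following lemma shows that the condition on the slacks costs nothing.

**Lemma 4.1.** *One can fix $\delta=\varepsilon/\Gamma$ so that $Z\ne\emptyset$ whenever (4.1) is solvable.*

*Proof.* Let $z^\circ=(x^\circ,y^\circ)$ satisfy (4.5). The polytope $D=\{(x,y)\in P\cap\mathbb B:y=y^\circ\}$ is short. Take a short $c\in\operatorname{ri}D$. Each slack either vanishes at $c$, and then on all of $D$, or is at least $1/\Gamma$ at $c$.

Put $\theta=\varepsilon/(2\Omega)$ and $z=(1-\theta)z^\circ+\theta c\in D$. Every nonzero slack of $z$ is at least $\theta/\Gamma$. Also $G(z^\circ)\subseteq G(z)$. By (4.2), every $i\in I(G(z))$ satisfies $g_i(z)\le g_i(z^\circ)+\theta\Omega\le\varepsilon/2$. □

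The next proposition gives a valid scale for a gradient cut. The number $\beta$ is the linear maximum used in [23], but the numerator is different.

**Proposition 4.3.** *Let $Q\subseteq P\cap\mathbb B$ be a polytope, $g=g_i$ and $\hat z\in Q$. Suppose that $\beta=\max_{w\in Q}\nabla g(\hat z)^T(w-\hat z)>0$. Then*
$$g(\hat z)+\frac{\Omega}{\beta}\nabla g(\hat z)^T(z-\hat z)\le g(z)\qquad\text{for all }z\in Q\text{ with }g(z)\le g(\hat z).$$

*Proof.* Let $w$ attain the maximum, and put $\theta=(g(\hat z)-g(z))/\Omega\in[0,1]$. Then $g((1-\theta)z+\theta w)\le g(\hat z)$. Write $\xi=\nabla g(\hat z)^T(z-\hat z)$. By (2.1), $\xi\le0$ and $(1-\theta)\xi+\theta\beta\le0$. Hence $\xi\le-\theta\beta$, which is the assertion. □

We now construct cuts that are valid on all of $Z$. The construction also covers points where a gradient vanishes.

**Proposition 4.4.** *There is a polynomial-time procedure that takes a rational $\bar z\in\mathbb M$ and does one of the following.*

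(i) *It accepts $\bar z$. Then $\bar z\in P$ and $g_i(\bar z)\le\varepsilon$ for all $i\in I(G(\bar z))$.*

(ii) *It returns a linear inequality that is valid on $Z$ and violated by $\bar z$. Its encoding length is at most $\varphi=(S+\log(1/\varepsilon))^{O(1)}$, independently of $\bar z$.*

*Proof.* If $\bar z\notin P\cap\mathbb B$, return a violated defining inequality. Otherwise compute $G=G(\bar z)$ and $I(G)$, and accept if (i) holds. In the remaining case, choose $g=g_i$ with $i\in I(G)$ and $g(\bar z)>\varepsilon$, and put $Q=G\cap\mathbb B$.

We first construct an affine function $\ell$, with coefficients bounded by $\Gamma/\varepsilon$, such that

$$
\ell(\bar z)\ge\varepsilon/4,\qquad\ell(z)\le0\quad\text{if }z\in Q\text{ and }g(z)\le\varepsilon/2.\tag{4.6}
$$

By linear programming, compute a short $c\in Q$ and a short $\rho>0$ with $B(c,2\rho)\cap\operatorname{aff}Q\subseteq Q$. Compute also a short basis $(h_k)$ of the direction space $E$ of $\operatorname{aff}Q$, with $\|h_k\|\le\rho$. Put $\sigma=\varepsilon/(12\Omega)$ and $c'=(1-\sigma)\bar z+\sigma c$. For each $k$, evaluate $\partial_{h_k}g$ at the points $c'+\sigma(j/d)h_k$, $1\le j\le d$.

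Suppose that all these values are zero. Then $g$ is constant on each line $c'+\mathbb Rh_k$. By quasi-convexity, $g\le g(c')$ on the convex hull of the points $c'\pm\sigma h_k$, so $c'$ is a relative local maximum. If $g$ were nonconstant on some line of $\operatorname{aff}Q$ through $c'$, it would be strictly smaller at nearby points on both sides, contradicting quasi-convexity. So $g$ is constant on $Q$, and $\ell\equiv\varepsilon/4$ satisfies (4.6).

Otherwise one of the tested points $\hat z$ has a gradient whose projection $a$ onto $E$ is nonzero. It has the form $\hat z=(1-\sigma)\bar z+\sigma u$ with $u\in Q$, and $B(\hat z,\sigma\rho)\cap\operatorname{aff}Q\subseteq Q$. Thus $\beta\ge\sigma\rho\|a\|>0$ in Proposition 4.3. Put
$$\ell(z)=g(\hat z)-\frac\varepsilon2+\frac\Omega\beta a^T(z-\hat z).$$
Its coefficients are bounded by $\Gamma/\varepsilon$. Since $g(\hat z)\ge\varepsilon-\sigma\Omega>\varepsilon/2$, Proposition 4.3 gives the second part of (4.6). For the first part,
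$$a^T(\hat z-\bar z)=\frac\sigma{1-\sigma}a^T(u-\hat z)\le2\sigma\beta,$$
so $\ell(\bar z)\ge\varepsilon/2-3\sigma\Omega=\varepsilon/4$.

Round the coefficients of $\ell$ to multiples of $\varepsilon/(16(NR+1))$. The result $\tilde\ell$ satisfies $|\tilde\ell-\ell|\le\varepsilon/16$ on $\mathbb B$. Let $\Lambda=\Gamma/\varepsilon$ bound $|\tilde\ell|$ on $\mathbb B$. Return the cut

$$
\tilde\ell(z)\le\frac\varepsilon{16}+\frac\Lambda\delta\sum_{l:\ a_l^T\bar z=b_l}(b_l-a_l^Tz).\tag{4.7}
$$

It has the required length. At $\bar z$ the sum is zero and $\tilde\ell(\bar z)\ge3\varepsilon/16$, so $\bar z$ violates it.

Now let $z\in Z$. If $z\notin G$, the sum is at least $\delta$, and (4.7) holds. If $z\in G$, then $i\in I(G)\subseteq I(G(z))$ by (4.2). Hence $g(z)\le\varepsilon/2$, and (4.7) follows from (4.6). □

### 4.4. An outer approximation algorithm

The algorithm alternates between an integer master search and continuous subproblems with $y$ fixed. The master search is the method of Lemma 2.4. The cuts of a subproblem are combined into one inequality in $y$, as in Benders decomposition [10].

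**Algorithm 1** (Outer Approximation Algorithm)

1. Compute $R,\Omega,\delta,\varphi$, and start the method of Lemma 2.4 on $[-R,R]^p$. Answer queries outside this box with a box inequality.
2. For every other integer point $\bar y$ that it queries or outputs:
   - (a) Run the method of Lemma 2.3 in the variables $x$. Pass every point $\bar x$ that it queries or outputs to Proposition 4.4 as $\bar z=(\bar x,\bar y)$, and answer with the resulting cut restricted to $y=\bar y$.
   - (b) If some $\bar z$ is accepted, return the compressed form of the point (4.3) for $G=G(\bar z)$, and stop.
   - (c) Otherwise compute a nonnegative combination of the cuts that does not involve $x$ and is violated by $\bar y$. Give it to the master search.
3. If the master search concludes that there is no integer point, report that (4.1) is infeasible.

If $p=0$, Step 2 is performed once, and failure to accept means infeasibility. If $n=0$, Step 2(a) is a single call to Proposition 4.4. A cut that does not involve $x$ ends Step 2(a) at once. A violated inequality in Step 2(c) that does not involve $y$ proves $Z=\emptyset$, and we report infeasibility.

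The following theorem is our main result.

**Theorem 4.2.** *Under **A1** and **A2**, Algorithm 1 is deterministic and takes*
$$(p+1)^{O(p)}\big(S+\log(1/\varepsilon)\big)^{O(1)}$$
*bit operations. It either reports correctly that (4.1) is infeasible, or returns the compressed form, of polynomial length, of a point $z\in P\cap\mathbb M$ with $g_i(z)\le\varepsilon$ for all $i$. If $n=0$, this point solves (4.1) exactly.*

*Proof.* Consider Step 2 for one $\bar y$. Let $D_{\bar y}$ be the set of $x$ such that $(x,\bar y)$ satisfies every inequality of encoding length at most $\varphi$ that is valid on $Z$. This polyhedron is defined by inequalities of polynomially bounded length. Until a point is accepted, all answers in Step 2(a) are correct answers of a separation oracle for $D_{\bar y}$. So this step takes polynomial time.

If the method outputs a point of $D_{\bar y}$, that point cannot be cut off and is accepted. Suppose instead that it declares $D_{\bar y}$ empty. Its answers were also correct for the polyhedron defined by the returned cuts alone, so that polyhedron is empty too. By Farkas' lemma the combination in Step 2(c) exists, and linear programming finds one of polynomial length.

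Let $D$ be the convex hull of the $y$-components of the points of $Z$. It is an integral polytope in $[-R,R]^p$, possibly empty. Until a point is accepted, the inequalities from Step 2(c) are correct answers of a separation oracle for $D$. Lemma 2.4 therefore gives the time bound.

If the master search outputs $\bar y\in D$, no valid inequality separates it, so Step 2 ends with acceptance. If it concludes that $D\cap\mathbb Z^p=\emptyset$, then $Z=\emptyset$, and (4.1) is infeasible by Lemma 4.1.

An accepted point $\bar z$ has polynomial length, since it is produced in polynomial time from a short $\bar y$. By Propositions 4.1 and 4.2, the compressed form of $z$ is computed in polynomial time. We have $z\in P\cap\mathbb M$, with $g_i(z)=g_i(\bar z)\le\varepsilon$ for the essential constraints and $g_i(z)<0$ for the others. If $n=0$, each $g_i(z)$ is an integer less than $1$. □

For fixed $m$, Proposition 4.2 shows that the point can also be written out in binary in polynomial time. We finally return to the optimization problem.

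**Corollary 4.2.** *Suppose that $f$ also satisfies **A1** and **A2**, and let $\nu$ be the infimum of (P).*

(i) *If $\nu$ is finite, one can compute the compressed form of a point $z\in P\cap\mathbb M$ with $f(z)\le\nu+\varepsilon$ and $g_i(z)\le\varepsilon$ for all $i$, in time*
$$(p+1)^{O(p)}\big(S+\log(1/\varepsilon)+\log(2+|\nu|)\big)^{O(1)}.$$
*For $n=0$, this point is an optimal solution.*

(ii) *If $n=0$ or $m=0$, one can decide in time $(p+1)^{O(p)}S^{O(1)}$ whether (P) is infeasible, is unbounded, or has a finite value.*

*Proof.* We first show that $\nu=-\infty$ or $\nu\ge-\Gamma_1$, for a fixed $\Gamma_1$ of the form $\Gamma$. Let $z^*$ be feasible with $f(z^*)\le0$, and add $f\le0$ to the constraints. If this constraint is essential on $G(z^*)$, Theorem 4.1 gives $f(z^*)=f(z^\circ)\ge-\Gamma_1$. Otherwise Proposition 4.2, with $\bar z=z^*$ and $e\to\infty$, gives $\nu=-\infty$.

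For $\gamma\in(\varepsilon/2)\mathbb Z$, run Algorithm 1 with the additional constraint $(2/\varepsilon)(f-\gamma)\le0$. Call $\gamma$ *good* if a point is returned. That point has $f(z)\le\gamma+\varepsilon/2$. Every $\gamma>\nu$ is good.

(i) If $\gamma_0=-\Gamma_1-1$ is good, its point is as required. Otherwise try $\gamma=1,2,4,\dots$ until a good value appears. Then bisect, keeping the upper endpoint good and the lower endpoint not good. This ends with a good $\gamma$ such that $\gamma-\varepsilon/2$ is not good. Hence $\gamma-\varepsilon/2\le\nu$ and $f(z)\le\nu+\varepsilon$. For $n=0$ all values are integers, so $z$ is optimal.

(ii) Take $\varepsilon=1/2$. In these two cases every returned point is exactly feasible for (P). So Theorem 4.2 decides feasibility, and $\nu=-\infty$ if and only if $\gamma_0$ is good. □

**Remark 4.1.** The factor $(p+1)^{O(p)}$ comes only from Lemma 2.4, and any improvement of that lemma carries over. A singly exponential algorithm for linear problems, with an oracle version, was recently given by Luo [17]. We do not use it here.

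## 5. Examples

The first example shows why cuts at infeasible points need a scale.

**Example 5.1.** Let $x\in[0,1]$, $y\in\{0,1\}$, $f=0$ and $g(x,y)=(y-1)^3+y+1$. The function $g$ depends only on $y$ and has positive derivative, so it is pseudo-convex on $\mathbb R^2$. The assignment $y=0$ is feasible and $y=1$ is not. The unscaled linearization at $y=1$ is $2+(y-1)\le0$, which also removes $y=0$. Thus the cuts (4.5) of [23] can remove every feasible point, and Theorem 4.2 of that paper does not hold as stated. Proposition 4.3 supplies a valid scale.

The second example, of a well-known type, shows that a compressed output is necessary.

**Example 5.2.** On $P=\{y\ge0:y_1\ge2\}\subseteq\mathbb R^{m+1}$, consider the convex constraints
$$y_i^d-y_{i+1}\le0,\qquad i=1,\dots,m.$$
Every solution has $y_{m+1}\ge2^{d^m}$. So the order $d^{\Theta(\min\{m,p\})}$ of the exponential factor in Corollary 4.1 is correct. On the other hand, eliminating the constraints from last to first gives $I(P)=\emptyset$. Hence $(3,1,\dots,1)$ satisfies (4.5) and certifies feasibility.

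The last example shows that the essential constraints must depend on the face.

**Example 5.3.** Let $P=\{(x,y):x\ge1,\ 0\le y\le1\}$, let $y$ be integer, and let
$$g(x,y)=1-xy(1-y).$$
The function $g$ is pseudo-convex on $P$. For $0<y<1$ this follows from the concavity of $\log(xy(1-y))$, and on the edges $y=0$ and $y=1$ it follows directly from the gradient.

At every interior point, $g$ tends to $-\infty$ along the recession direction $(1,0)$. Thus $I(P)=\emptyset$, and deleting the constraint does not affect the feasibility of the continuous relaxation. However, $g=1$ at every mixed-integer point. The constraint is essential on the edges $y=0$ and $y=1$, and Theorem 4.1 correctly gives infeasibility.

## 6. Conclusions

For polynomial constraints that are pseudo-convex, or merely quasi-convex, on the underlying polyhedron, pure integer feasibility is in NP. Mixed-integer feasibility, up to a tolerance in the nonlinear constraints, is fixed-parameter tractable in the number of integer variables. Neither result needs bounds on the variables or a constraint qualification.

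The reformulation in Theorem 4.1 is exact, but the algorithm is approximate when continuous variables are present. Removing the tolerance would in particular require an exact test for one convex quartic inequality in continuous variables, whose complexity is left open in [21]. The algorithm is intended as a complexity result, and we have not studied its practical performance.
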